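# Optimality of stratified sampling among negatively dependent and symmetric designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider unbiased estimators of an integral that average the integrand over a fixed number $N$ of random points, and ask how these points should depend on each other. On the real line we show that drawing one independent point from each of $N$ quantile strata is the least element, in the supermodular order, of a class of designs defined by a covariance inequality. The class contains all negatively associated designs of fixed size, including projection determinantal and strongly Rayleigh ones. It also contains all designs with associated order statistics, and the symmetric designs of Goldstein, Rinott, and Scarsini (2012) on monotone partitions. Within this class stratification minimizes every convex loss for every monotone integrand. For negatively associated designs on a general space and any integrable function we obtain a sharp lower bound in the convex order, attained by stratifying according to the values of the function. For coordinatewise monotone integrands, Latin hypercube sampling is optimal among designs whose coordinates are drawn in turn from the class and matched at random. Pairwise negative correlation does not suffice for the convex order, but for bounded integrands it gives the variance bound.

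*AMS Subject Classification:* Primary 60E15. Secondary 62D05, 65C05, 60G55.

*Keywords:* convex order, supermodular order, stratified sampling, negative association, determinantal processes.

## 1 Introduction

Suppose that $I(f)=\mathbb E[f(U)]$ is to be estimated by the average of $f$ over $N$ random points. Unbiasedness fixes the expected number of points in every set, but leaves their dependence free. The classical way to use this freedom is stratification. A more recent one is to make the points repel each other. This idea underlies determinantal Monte Carlo methods (Bardenet and Hardy, 2020; Lemoine and Bardenet, 2024), many unequal probability designs in survey sampling (Brändén and Jonasson, 2012), and many resampling schemes for particle filters (Gerber, Chopin, and Whiteley, 2019).

Goldstein, Rinott, and Scarsini (2011, 2012) compared designs under all convex losses at once. For monotone $f$, the first of these papers shows that refining a monotone partition improves the estimator. The second allocates the points to equiprobable strata according to an exchangeable random vector. It shows that more balanced allocations are better, so that equal allocation is best. Both papers compare one stratified design with another. They leave open whether stratification is best among designs of other kinds, and in particular whether repulsion can improve on it.

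We prove that for monotone integrands on the line no negatively associated design of the same size can, under any convex loss. We introduce a class of *regular* designs, which contains the negatively associated designs, the symmetric designs of Goldstein et al. (2012) on monotone partitions, systematic sampling, and one-dimensional gases with a convex pair potential. The design with one independent point per quantile stratum is the least element of this class in the supermodular order. This is stronger than a convex comparison of averages. It also covers noisy observations and certain nonlinear statistics, and it extends to several variables one coordinate at a time. For an integrand that is not monotone it gives the exact lower bound, in the convex order, over all negatively associated designs.

The usual comparison theorems for negatively associated variables bound their sums from above (Shao, 2000). The closest lower bounds that we know mostly concern independent points. For indicator functions they go back to Hoeffding (1956). Webber (2019) and Li, Wang, Deng, and Liu (2022) show that sorted stratification minimizes the variance among schemes with independent draws. Meyer and Strulovici (2015) compare symmetric supermodular functions of independent, finitely valued variables. For dependent points, Gurvits and Leake (2021) show that each value of the generating polynomial of a strongly Rayleigh measure of fixed size, at a positive argument, is reproduced by independent draws with the same expected counts. This reduces exponential losses for those measures to the independent case. Our argument needs neither independence nor stability of polynomials. It rests on a deterministic inequality, Lemma 3.2, that holds for every configuration of $N$ points.

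Some restriction on the dependence is unavoidable: for $N\ge3$ no design is best among all designs. We also show by an example that pairwise negative correlation is too weak for the convex order, although it is enough for the variance.

Section 2 gives the definitions, the main results, and the counterexamples. Section 3 contains the proofs, and Section 4 some exact computations.

## 2 Regular designs

### 2.1 Definitions

Let $U$ have law $P$ on a standard Borel space $\mathfrak U$. All sets and functions are Borel.

**Definition 2.1.** A *design of size $N$ for $P$* is an exchangeable random vector $\boldsymbol X=(X_1,\dots,X_N)$ whose components have law $P$. The corresponding estimator of $I(f)$ is
$$W_{\boldsymbol X}(f)=\frac1N\sum_{i=1}^N f(X_i).$$

Exchangeability is only a convention. Any $N$ random points whose average is unbiased for every bounded $f$ become a design when they are labelled in a uniformly random order. Whenever we describe a design by listing its points, this relabelling is understood. Points may coincide.

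When $\mathfrak U$ is an interval of $\mathbb R$, let $q(u)=\inf\{s:\mathbb P(U\le s)\ge u\}$. The *stratified design* $\boldsymbol S$ of size $N$ for $P$ consists of the points
$$V_j=q\Big(\frac{j-1+U_j}{N}\Big),\qquad j=1,\dots,N, \tag{2.1}$$
where $U_1,\dots,U_N$ are independent and uniform on $(0,1)$.

The *symmetric designs* of Goldstein et al. (2012) are obtained from a partition $A_1,\dots,A_n$ of $\mathfrak U$ with $P(A_i)=1/n$ and an exchangeable vector $\boldsymbol K=(K_1,\dots,K_n)$ of nonnegative integers with sum $N$. Given $\boldsymbol K$, one draws independently $K_i$ points from $P(\cdot\mid A_i)$ for each $i$. The partition is *monotone* if $A_i$ lies to the left of $A_{i+1}$ for each $i$.

A function $\Psi$ on $\mathbb R^N$ is *supermodular* if $\Psi(\boldsymbol x\vee\boldsymbol y)+\Psi(\boldsymbol x\wedge\boldsymbol y)\ge\Psi(\boldsymbol x)+\Psi(\boldsymbol y)$, with maxima and minima taken coordinatewise. For $\Psi\in C^2$ this means that $\partial_i\partial_j\Psi\ge0$ for $i\ne j$.

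**Definition 2.2.** For integrable random variables we write $Z\le_{\rm cx}Z'$ if $\mathbb E[\phi(Z)]\le\mathbb E[\phi(Z')]$ for all convex $\phi$. For random vectors we write $\boldsymbol Z\le_{\rm sm}\boldsymbol Z'$ if $\mathbb E[\Psi(\boldsymbol Z)]\le\mathbb E[\Psi(\boldsymbol Z')]$ for all bounded continuous supermodular $\Psi$.

For the supermodular order and its equivalent definitions see Müller and Scarsini (2000).

For $\boldsymbol x\in\mathbb R^N$ and $s\in\mathbb R$ put
$$R_s(\boldsymbol x)=\#\{i:x_i>s\},\qquad \boldsymbol x\wedge s=(x_1\wedge s,\dots,x_N\wedge s).$$
Let $\xi=\sum_i\delta_{X_i}$ be the counting measure of a design, and $\xi|_A$ its restriction to $A$.

**Definition 2.3.** A design on an interval is *regular* if
$$\operatorname{Cov}\big[R_s(\boldsymbol X),\,g(\boldsymbol X\wedge s)\big]\ge0 \tag{2.2}$$
for every $s$ and every bounded, symmetric, nondecreasing $g$.

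A design on a general space is *negatively related* if
$$\operatorname{Cov}\big[\xi(A),\,H(\xi|_{A^c})\big]\le0 \tag{2.3}$$
for every set $A$ and every bounded function $H$ of finite configurations that does not decrease when a point is added.

Condition (2.2) says that learning that a given point exceeds $s$ makes the sorted sample, censored at $s$, stochastically larger.

The design is *negatively associated* if (2.3) also holds with $\xi(A)$ replaced by any bounded nondecreasing function of $\xi|_A$. So negatively associated designs are negatively related. Examples are:

- determinantal processes whose kernel is an orthogonal projection of rank $N$ (Lyons, 2014);
- strongly Rayleigh measures of fixed size (Borcea, Brändén, and Liggett, 2009);
- conditional Poisson sampling, Sampford sampling, and pivotal sampling in a fixed order (Brändén and Jonasson, 2012).

### 2.2 Main result

**Theorem 2.4.** *Let $\mathfrak U$ be an interval, let $\boldsymbol X$ be a regular design of size $N$ for $P$, and let $\boldsymbol S$ be the stratified design of size $N$ for $P$. Then*
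$$\boldsymbol S\le_{\rm sm}\boldsymbol X. \tag{2.4}$$
*In particular, for every monotone integrable $f$,*
$$W_{\boldsymbol S}(f)\le_{\rm cx}W_{\boldsymbol X}(f). \tag{2.5}$$
*If the two estimators have the same variance for one strictly monotone, square integrable $f$, then $\boldsymbol X$ has the law of $\boldsymbol S$.*

The next proposition describes the scope of the theorem.

**Proposition 2.5.** *The following designs are regular.*

*(a) The image $(f(X_1),\dots,f(X_N))$ of a negatively related design under any real function $f$, and hence every negatively related design on an interval.*

*(b) Every design whose order statistics are associated, meaning that any two bounded nondecreasing functions of them are nonnegatively correlated.*

*(c) Every symmetric design on a monotone partition, for any $n$ and $N$.*

*(d) Every mixture of regular designs of size $N$ for the same $P$.*

Nondecreasing functions of independent variables are associated (Esary, Proschan, and Walkup, 1967). So (b) covers all designs with independent points, including $\boldsymbol S$ itself. It covers systematic sampling, which is (2.1) with all $U_j$ equal.

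Part (b) also covers every joint density proportional to
$$\prod_i w(x_i)\,\exp\Big(-\sum_{i<j}v(|x_i-x_j|)\Big),$$
where $v$ is convex on $(0,\infty)$ and $P$ is the one-point marginal. The density of the order statistics is then log-supermodular, which implies association (Karlin and Rinott, 1980). The $\beta$-ensembles on the line are of this form.

The design with $X_1=\dots=X_N$ is regular, and it is the largest design in the supermodular order (Tchen, 1980). Theorem 2.4 identifies the opposite extreme of the regular class. For $n=N$ it contains the optimality of equal allocation proved by Goldstein et al. (2012), though not their comparison of two general allocations.

Inequality (2.4) also applies to nonlinear statistics. For instance, let $\Theta\subset\mathbb R$ be finite, and let $\ell(\theta,x)$ be a bounded continuous cost with $-\ell$ supermodular. Then $-\min_{\theta\in\Theta}\sum_i\ell(\theta,x_i)$ is supermodular in $\boldsymbol x$ (Topkis, 1978). So among regular designs, $\boldsymbol S$ gives the empirical minimum cost its smallest downward bias.

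**Corollary 2.6.** *In the setting of Theorem 2.4, suppose that at the $i$th point $x$ one observes $h(x,\varepsilon_i)$. Here $h$ is nondecreasing in $x$, the $\varepsilon_i$ are i.i.d. and independent of the designs, and $h(X_1,\varepsilon_1)$ is integrable. Then*
$$\frac1N\sum_{i=1}^Nh(S_i,\varepsilon_i)\le_{\rm cx}\frac1N\sum_{i=1}^Nh(X_i,\varepsilon_i).$$

This includes additive errors, and binary observations with a nondecreasing success probability.

A design on $[0,1]^d$ can be written as an $N\times d$ array whose rows are the points. The *Latin hypercube design* $\boldsymbol L$ has independent stratified columns. McKay, Beckman, and Conover (1979) showed that for monotone integrands its variance is at most that of independent sampling.

**Corollary 2.7.** *Let $\boldsymbol X$ be a design for the uniform law on $[0,1]^d$. Suppose that each column, conditionally on the preceding columns, is almost surely a regular (in particular exchangeable) design for the uniform law on $[0,1]$. Let $f$ be integrable and, in each coordinate, either nondecreasing or nonincreasing. Then $W_{\boldsymbol L}(f)\le_{\rm cx}W_{\boldsymbol X}(f)$.*

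### 2.3 Arbitrary integrands

For negatively related designs, no order on $\mathfrak U$ and no monotonicity are needed.

**Theorem 2.8.** *Let $\boldsymbol X$ be a negatively related design of size $N$ for $P$, and let $f$ be integrable. Let $V_1^f,\dots,V_N^f$ be the independent variables (2.1) built from the quantile function of $f(U)$. Then*
$$\frac1N\sum_{j=1}^NV_j^f\le_{\rm cx}W_{\boldsymbol X}(f). \tag{2.6}$$
*For every $P$, $N$ and $f$, some negatively related design gives equality in law in (2.6). If $f(U)$ has a density bounded by $D$, then*
$$\frac1{DN^2}\sum_{j=1}^N\Big(U_j-\frac12\Big)\le_{\rm cx}W_{\boldsymbol X}(f)-I(f). \tag{2.7}$$

Thus a problem about dependent points reduces to an explicit sum of independent variables. For example, (2.7) gives $\operatorname{Var}[W_{\boldsymbol X}(f)]\ge1/(12D^2N^3)$. The design attaining (2.6) depends on $f$, but only through the way $f$ orders $\mathfrak U$.

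Taking for $P$ a weighted empirical distribution shows that stratified resampling, after sorting by $f$, is best for $f$ under every convex loss among unbiased negatively associated resampling schemes with $N$ equally weighted offspring. This extends the variance result of Webber (2019) and Li et al. (2022).

For a finite population with inclusion probabilities $\pi_k>0$ summing to $N$, take $P\{k\}=\pi_k/N$ and $f(k)=Ny_k/\pi_k$. Then $W_{\boldsymbol X}(f)$ is the Horvitz–Thompson estimator of $\sum_ky_k$. The optimal design sorts the units by $y_k/\pi_k$, lays them on $[0,N]$ as intervals of length $\pi_k$, and draws one point between each two consecutive integers. It may select twice a unit that straddles an integer. If no unit does, the bound is attained without replacement.

For bounded $f\ge0$ the proof also gives
$$\mathbb E\Big[\prod_{i=1}^Nf(X_i)\Big]\ge\prod_{j=1}^N\mathbb E[V_j^f]. \tag{2.8}$$
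On a finite set, this bounds the generating polynomial of any negatively related design from below, at each positive argument, by a product of linear forms with the same expected counts. Gurvits and Leake (2021) used a reduction of this kind to bound the capacity of real stable polynomials.

### 2.4 Weaker assumptions on the dependence

In the next two examples $P$ is uniform on $[0,1]$.

**Example 2.9.** For $N\ge3$ no design minimizes the variance, among all designs, for every bounded nondecreasing $f$.

Let $f_j(x)$ be the point of $[(j-1)/N,j/N]$ nearest to $x$. Taking $U_j=1-U_i$ in (2.1) gives a design that estimates $I(f_i+f_j)$ without error. A best design would therefore be exact for $f_1+f_2$, $f_1+f_3$ and $f_2+f_3$, and hence for $f_1$. Like $\boldsymbol S$, it would also be exact for the indicator of $(1/N,1]$. It would then have exactly one point in $[0,1/N]$, at a nonrandom position. This is impossible, since $P$ has no atoms.

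Call a design *pairwise negatively correlated* if $\operatorname{Cov}[\xi(A),\xi(B)]\le0$ for disjoint $A$ and $B$.

**Example 2.10.** Let $N=3$. Let $B_1,B_2$ be independent fair bits, independent of the $U_j$, and let $B_3=B_1+B_2 \bmod 2$. Consider the points
$$\frac{j-1}3+\frac{B_j+U_j}6,\qquad j=1,2,3.$$
They are pairwise independent, so the design is pairwise negatively correlated. For $f(x)=\lfloor6x\rfloor$ we have $3W_{\boldsymbol X}(f)=6+B_1+B_2+B_3\le8$, whereas $3W_{\boldsymbol S}(f)=9$ with probability $1/8$. Hence (2.5) and (2.6) fail.

The comparison of variances does survive.

**Proposition 2.11.** *If $\boldsymbol X$ is a pairwise negatively correlated design of size $N$ for $P$ and $f$ is bounded, then*
$$\operatorname{Var}[W_{\boldsymbol X}(f)]\ge\frac1{N^2}\sum_{j=1}^N\operatorname{Var}[V_j^f].$$

## 3 Proofs and additional results

Write $\tau_M(x)=(x\wedge M)\vee(-M)$, applied to vectors coordinatewise. The first lemma collects standard facts. The device in part (c) goes back to Newman (1980).

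**Lemma 3.1.** *Let $\boldsymbol Z\le_{\rm sm}\boldsymbol Z'$ take values in $J^N$, where $J$ is an interval.*

*(a) If $h_1,\dots,h_N:J\to\mathbb R$ are all nondecreasing or all nonincreasing, then $(h_i(Z_i))_i\le_{\rm sm}(h_i(Z_i'))_i$.*

*(b) If the components are integrable, then $\sum_iZ_i\le_{\rm cx}\sum_iZ_i'$.*

*(c) If the components are square integrable, and $\Psi$ is a bounded $C^2$ function with $|\partial_i\partial_j\Psi|\le\lambda$ for $i\ne j$, then*
$$\big|\mathbb E[\Psi(\boldsymbol Z')]-\mathbb E[\Psi(\boldsymbol Z)]\big|\le\frac\lambda2\Big(\operatorname{Var}\Big[\sum_iZ_i'\Big]-\operatorname{Var}\Big[\sum_iZ_i\Big]\Big).$$

*Proof.* A function of one coordinate and its negative are both supermodular, so $Z_i$ and $Z_i'$ have the same law.

(a) Composition with such maps preserves supermodularity, which settles the case of continuous $h_i$ on $\mathbb R$. In general, take increasing finite grids whose union is dense in $J$ and contains the discontinuities of $h_i$ and any endpoints belonging to $J$. Interpolate $h_i$ linearly on each grid and extend by constants. These continuous monotone functions converge to $h_i$ at every point of $J$, and bounded convergence applies.

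(b) Use the supermodular function $(\sum_i\tau_M(z_i)-t)_+$ and let $M\to\infty$. Since the means are equal, the resulting inequalities for all $t$ give the convex order.

(c) Both functions $\lambda\sum_{i<j}z_iz_j\pm\Psi(\boldsymbol z)$ are supermodular. Compose them with $\tau_M$, let $M\to\infty$, and use the equality of the marginals. $\square$

The next lemma carries the argument. It involves no design other than $\boldsymbol S$.

**Lemma 3.2.** *Let $P$ be concentrated on a compact interval $J$, and let $\Psi$ be a symmetric supermodular $C^2$ function on $\mathbb R^N$. There is a bounded Borel function $(s,\boldsymbol x)\mapsto g_s(\boldsymbol x)$ on $J\times J^N$, symmetric and nondecreasing in $\boldsymbol x$, such that for every $\boldsymbol x\in J^N$*
$$\Psi(\boldsymbol x)\ge\mathbb E[\Psi(\boldsymbol S)]+\int_J\big(R_s(\boldsymbol x)-N\,\mathbb P(U>s)\big)\,g_s(\boldsymbol x\wedge s)\,ds. \tag{3.1}$$

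*Proof.* Write $J=[b_0,b_N]$ and $b_j=q(j/N)$ for $0<j<N$, so that $b_{j-1}\le V_j\le b_j$. The laws of the $V_j$ average to $P$. Therefore
$$N\,\mathbb P(U>s)=N-i+\mathbb P(V_i>s)\qquad\text{for } b_{i-1}<s<b_i. \tag{3.2}$$
Define
$$\Psi_j(z_1,\dots,z_j)=\mathbb E[\Psi(z_1,\dots,z_j,V_{j+1},\dots,V_N)],\qquad 0\le j\le N,$$
$$D_j(z_1,\dots,z_{j-1};s)=\frac{\partial}{\partial s}\Psi_j(z_1,\dots,z_{j-1},s),\qquad 1\le j\le N.$$
Each $\Psi_j$ is symmetric. By supermodularity, $D_j$ is nondecreasing in $z_1,\dots,z_{j-1}$.

Let $y_1\le\dots\le y_N$ be the ordered coordinates of $\boldsymbol x$, and put
$$\boldsymbol y^j=(y_1,\dots,y_j),\qquad c(s)=N-R_s(\boldsymbol x),$$
$$G_j(s)=D_j(\boldsymbol y^{j-1}\wedge s;\,s),\qquad T_j=\Psi_j(\boldsymbol y^j\wedge b_j).$$
Then $T_N=\Psi(\boldsymbol x)$ and $T_0=\mathbb E[\Psi(\boldsymbol S)]$. Fix $j\ge1$ and set $a=b_{j-1}$, $b=b_j$. We go from $T_j$ to $T_{j-1}$ in three steps.

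First lower the censoring level from $b$ to $a$. Exactly $(j-c(s))_+$ coordinates of $\boldsymbol y^j$ exceed $s$, and if there are any, $y_j$ is among them. By symmetry, each of them contributes $G_j(s)$ to the derivative of $s\mapsto\Psi_j(\boldsymbol y^j\wedge s)$. Hence
$$T_j-\Psi_j(\boldsymbol y^j\wedge a)=\int_a^b(j-c(s))_+\,G_j(s)\,ds. \tag{3.3}$$

Next raise the last coordinate from $y_j\wedge a$ to $a$. The condition $y_j\le s$ is the same as $c(s)\ge j$. For $y_j\le s\le a$ we have $\boldsymbol y^{j-1}\wedge a=\boldsymbol y^{j-1}\wedge s$. Hence
$$\Psi_j(\boldsymbol y^j\wedge a)-\Psi_j(\boldsymbol y^{j-1}\wedge a,\,a)=-\int_{b_0}^a\mathbf 1\{c(s)\ge j\}\,G_j(s)\,ds. \tag{3.4}$$

Finally replace the last coordinate by $V_j$. Since $T_{j-1}=\mathbb E[\Psi_j(\boldsymbol y^{j-1}\wedge a,V_j)]$ and $D_j$ is nondecreasing in its first $j-1$ arguments,
$$\begin{aligned}\Psi_j(\boldsymbol y^{j-1}\wedge a,\,a)-T_{j-1}&=-\int_a^b\mathbb P(V_j>s)\,D_j(\boldsymbol y^{j-1}\wedge a;\,s)\,ds\\&\ge-\int_a^b\mathbb P(V_j>s)\,G_j(s)\,ds.\end{aligned} \tag{3.5}$$

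Add (3.3), (3.4) and (3.5), sum over $j$, and group the terms by the interval containing $s$. This gives
$$T_N-T_0\ge\sum_{i=1}^N\int_{b_{i-1}}^{b_i}\Big[\big((i-c(s))_+-\mathbb P(V_i>s)\big)G_i(s)-\sum_{j>i}\mathbf 1\{c(s)\ge j\}G_j(s)\Big]ds. \tag{3.6}$$

Let $b_{i-1}<s<b_i$ and $i\le j<N$. By the symmetry of $\Psi$,
$$G_j(s)=\mathbb E\big[\partial_1\Psi(s,\ \boldsymbol y^{j-1}\wedge s,\ V_{j+1},\ V_{j+2},\dots,V_N)\big],$$
$$G_{j+1}(s)=\mathbb E\big[\partial_1\Psi(s,\ \boldsymbol y^{j-1}\wedge s,\ y_j\wedge s,\ V_{j+2},\dots,V_N)\big].$$
Since $y_j\wedge s\le s\le b_j\le V_{j+1}$, supermodularity gives $G_{j+1}(s)\le G_j(s)$. Consequently
$$\sum_{j>i}\mathbf 1\{c(s)\ge j\}G_j(s)\le(c(s)-i)_+\,G_i(s).$$
The integrand in (3.6) is therefore at least
$$\big(i-c(s)-\mathbb P(V_i>s)\big)G_i(s)=\big(R_s(\boldsymbol x)-N\,\mathbb P(U>s)\big)G_i(s),$$
where we used (3.2).

For $b_{i-1}<s<b_i$ let $g_s(\boldsymbol z)$ be $D_i(\,\cdot\,;s)$ evaluated at the $i-1$ smallest coordinates of $\boldsymbol z$. Put $g_s=0$ at the finitely many remaining $s$. Then $g$ has the required properties, and $g_s(\boldsymbol x\wedge s)=G_i(s)$ on $(b_{i-1},b_i)$. This proves (3.1). $\square$

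Replacing one coordinate at a time is a familiar way to compare a vector with an independent one having the same marginals (Rüschendorf, 2004). Here the $j$th order statistic of a design need not have the law of $V_j$, or even lie in the $j$th stratum. The censoring and the monotonicity of $G_j(s)$ in $j$ absorb this mismatch.

*Proof of Theorem 2.4.* Let $\Psi$ be bounded, continuous and supermodular. Both designs are exchangeable, so we may average $\Psi$ over permutations of its arguments and assume it symmetric. Convolution with a permutation invariant smooth kernel preserves symmetry and supermodularity. By bounded convergence we may thus assume that $\Psi\in C^2$.

Suppose first that $P$ has compact support. Substitute $\boldsymbol X$ in (3.1) and take expectations. Since $\mathbb E[R_s(\boldsymbol X)]=N\,\mathbb P(U>s)$, Fubini's theorem and (2.2) give
$$\mathbb E[\Psi(\boldsymbol X)]-\mathbb E[\Psi(\boldsymbol S)]\ge\int_J\operatorname{Cov}\big[R_s(\boldsymbol X),g_s(\boldsymbol X\wedge s)\big]\,ds\ge0.$$

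For general $P$, the design $\tau_M(\boldsymbol X)$ is regular. Indeed, for $-M\le s<M$ we have $R_s(\tau_M(\boldsymbol X))=R_s(\boldsymbol X)$ and $\tau_M(\boldsymbol X)\wedge s=\tau_M(\boldsymbol X\wedge s)$, while for other $s$ the count is constant. The corresponding stratified design is $\tau_M(\boldsymbol S)$. Apply the compact case and let $M\to\infty$ to obtain (2.4).

Parts (a) and (b) of Lemma 3.1 now give (2.5). Suppose the variances are equal. Apply part (c) to $(f(S_i))_i$ and $(f(X_i))_i$ with $\Psi(\boldsymbol z)=\cos(\boldsymbol t\cdot\boldsymbol z)$ and $\Psi(\boldsymbol z)=\sin(\boldsymbol t\cdot\boldsymbol z)$. The two vectors then have the same characteristic function. If $f$ is strictly monotone, it follows that $\boldsymbol X$ and $\boldsymbol S$ have the same law. $\square$

Lemma 3.1(c) also makes the uniqueness quantitative: a regular design that is nearly optimal for the single integrand $f(x)=x$ is close to the stratified design.

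**Corollary 3.3.** *If $\boldsymbol X$ is regular, $P$ has finite variance, and $\Psi$ is as in Lemma 3.1(c), then*
$$\big|\mathbb E[\Psi(\boldsymbol X)]-\mathbb E[\Psi(\boldsymbol S)]\big|\le\frac\lambda2\Big(\operatorname{Var}\Big[\sum_iX_i\Big]-\sum_j\operatorname{Var}[V_j]\Big).$$

*Proof of Proposition 2.5.* Fix $s$ and $g$ as in (2.2).

(a) Let $A=\{f>s\}$. For a finite configuration $\eta$ in $A^c$, list the values of $f$ at its points in increasing order, append $N$ copies of $s$, and let $m(\eta)$ be the vector of the first $N$ entries. Adding a point to $\eta$ increases no entry of $m(\eta)$, so $H=-g\circ m$ is admissible in (2.3). For $\boldsymbol Z=(f(X_i))_i$ we have $R_s(\boldsymbol Z)=\xi(A)$ and $g(\boldsymbol Z\wedge s)=g(m(\xi|_{A^c}))$. Thus (2.3) gives (2.2).

(b) Both $R_s(\boldsymbol X)$ and $g(\boldsymbol X\wedge s)$ are bounded nondecreasing functions of the order statistics.

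(c) Given $\boldsymbol K$, the two variables in (2.2) are nondecreasing functions of independent points, so their conditional covariance is nonnegative. It remains to treat the covariance of their conditional means. These are
$$\sum_i\theta_iK_i\qquad\text{and}\qquad\Gamma(\boldsymbol K),$$
where $\theta_i=\mathbb P(U>s\mid U\in A_i)$ is nondecreasing in $i$, and $\Gamma(\boldsymbol k)$ is the mean of $g(\boldsymbol X\wedge s)$ under the allocation $\boldsymbol k$.

Let $i<l$, and let $\boldsymbol k'$ be $\boldsymbol k$ with the entries $i$ and $l$ exchanged. If $k_l>k_i$, the exchange moves $k_l-k_i$ points from $A_l$ down to $A_i$, so $\Gamma(\boldsymbol k')\le\Gamma(\boldsymbol k)$. If $k_l<k_i$ the inequality is reversed. With $\gamma_i=\operatorname{Cov}[K_i,\Gamma(\boldsymbol K)]$, exchangeability gives
$$\gamma_l-\gamma_i=\tfrac12\,\mathbb E\big[(K_l-K_i)\big(\Gamma(\boldsymbol K)-\Gamma(\boldsymbol K')\big)\big]\ge0.$$
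Also $\sum_i\gamma_i=0$, because $\sum_iK_i=N$. Chebyshev's sum inequality yields $\sum_i\theta_i\gamma_i\ge0$, as required.

(d) The mean of $R_s$ is the same for every component of the mixture. So the covariance under the mixture is the average of the covariances. $\square$

*Proof of Corollary 2.6.* Conditionally on the errors, (2.4) and Lemma 3.1(a) order the two vectors of observations in the supermodular order. Integrate over the errors and apply Lemma 3.1(b). $\square$

*Proof of Corollary 2.7.* Take $\boldsymbol L$ independent of $\boldsymbol X$. For $0\le k\le d$, form the array with the first $k$ columns of $\boldsymbol X$ and the last $d-k$ columns of $\boldsymbol L$. Let $\boldsymbol Z^{k}$ be the vector of values of $f$ at its rows.

For $k\ge1$, condition on the first $k-1$ columns of $\boldsymbol X$ and the last $d-k$ columns of $\boldsymbol L$. The $k$th column of $\boldsymbol X$ is then regular, and that of $\boldsymbol L$ is stratified. The value of $f$ in each row is a monotone function of the $k$th entry, in the same direction for all rows. By (2.4), Lemma 3.1(a), and integration, $\boldsymbol Z^{k-1}\le_{\rm sm}\boldsymbol Z^{k}$. Hence $\boldsymbol Z^0\le_{\rm sm}\boldsymbol Z^d$, and Lemma 3.1(b) applies. $\square$

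*Proof of Theorem 2.8.* By Proposition 2.5(a), $(f(X_i))_i$ is a regular design for the law of $f(U)$. Theorem 2.4, with the identity as integrand, gives (2.6). Inequality (2.8) follows from (2.4), since the product is supermodular on the nonnegative orthant.

For equality, draw the points independently, the $j$th from the conditional law of $U$ given $f(U)=V_j^f$. Their laws average to $P$, and the value of $f$ at the $j$th point is $V_j^f$ almost surely. To check (2.3), condition on all points but the $j$th. Then $H(\xi|_{A^c})$ takes its smallest value whenever the $j$th point lies in $A$. So it is nonpositively correlated with the indicator of that event, and by independence this remains true without conditioning. Summing over $j$ gives (2.3).

Finally, suppose the density of $f(U)$ is at most $D$, and let $q_f$ be its quantile function. Then $q_f(u)-u/D$ is nondecreasing. Hence
$$V_j^f-\mathbb E[V_j^f]=Y_j+r_j(U_j),\qquad Y_j=\frac{U_j-1/2}{DN},$$
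where $r_j$ is nondecreasing and $\mathbb E[r_j(U_j)]=0$. For convex Lipschitz $\phi$ with right derivative $\phi'$,
$$\mathbb E[\phi(Y_j+r_j(U_j))]\ge\mathbb E[\phi(Y_j)]+\mathbb E[\phi'(Y_j)\,r_j(U_j)]\ge\mathbb E[\phi(Y_j)],$$
because both factors in the product are nondecreasing in $U_j$. Thus $Y_j\le_{\rm cx}V_j^f-\mathbb E[V_j^f]$. Adding these independent comparisons and using (2.6) proves (2.7). $\square$

*Proof of Proposition 2.11.* Replacing each $X_i$ by $f(X_i)$, we may assume that $f$ is the identity on a compact interval. With $b_j$ as in Lemma 3.2,
$$\sum_iX_i=Nb_0+\sum_{j=1}^NQ_j,\qquad Q_j=\int_{b_{j-1}}^{b_j}R_s(\boldsymbol X)\,ds.$$
For $s\le t$ we have
$$\operatorname{Cov}[R_s(\boldsymbol X),R_t(\boldsymbol X)]=-\operatorname{Cov}\big[\xi((-\infty,s]),\xi((t,\infty))\big]\ge0.$$
So the $Q_j$ are nonnegatively correlated, and it suffices to show that $\operatorname{Var}[Q_j]\ge\operatorname{Var}[V_j]$.

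We may assume $\delta=b_j-b_{j-1}>0$. Put
$$u(x)=1\wedge\frac{(x-b_{j-1})_+}{\delta},\qquad Z=\frac{Q_j}\delta-(N-j)=\sum_iu(X_i)-(N-j).$$
Consider $\rho(z)=\lfloor z\rfloor+(z-\lfloor z\rfloor)^2$, which equals $z^2$ on $[0,1]$. For an integer $k$ and $0\le t<1$,
$$(k+t)^2-\rho(k+t)=k(k+2t-1)\ge0.$$
The function $\rho$ is also superadditive. Indeed $\rho(z+1)=\rho(z)+1$, and for $t,t'\in[0,1)$ the difference $\rho(t+t')-\rho(t)-\rho(t')$ is either $2tt'$ or $2(1-t)(1-t')$. Therefore
$$Z^2\ge\rho(Z)\ge\sum_iu(X_i)^2-(N-j).$$
Since $u(V_l)=0$ for $l<j$ and $u(V_l)=1$ for $l>j$, taking expectations gives $\mathbb E[Z]=\mathbb E[u(V_j)]$ and $\mathbb E[Z^2]\ge\mathbb E[u(V_j)^2]$. Hence
$$\operatorname{Var}[Q_j]\ge\delta^2\operatorname{Var}[u(V_j)]=\operatorname{Var}[V_j].\qquad\square$$

## 4 Numerical examples

Let $P$ be uniform on $[0,1]$, $N=2$, and $f(x)=x$. The table gives the exact mean absolute error and mean square error of five regular designs.

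The determinantal design has kernel $1+e^{2\pi \mathrm i(x-y)}$ and joint density $1-\cos2\pi(x-y)$. Under it, $X_1+X_2-1$ has density $1-|t|+\sin(2\pi|t|)/(2\pi)$ on $[-1,1]$. The symmetric design puts both points in the same randomly chosen half of the interval.

| Design | Mean absolute error | Mean square error |
|---|---|---|
| Stratified | $1/12\approx0.083$ | $1/96\approx0.0104$ |
| Systematic | $1/8=0.125$ | $1/48\approx0.0208$ |
| Determinantal | $1/6-1/(4\pi^2)\approx0.141$ | $1/24-1/(8\pi^2)\approx0.0290$ |
| Independent | $1/6\approx0.167$ | $1/24\approx0.0417$ |
| Symmetric | $1/4=0.250$ | $7/96\approx0.0729$ |

The first row is the smallest in both columns, in agreement with Theorem 2.4.

The antithetic design $(U,1-U)$ estimates this integral without error, and it is not regular. For $0<t<1/2$ the count $R_t(\boldsymbol X)$ is a nondecreasing function of $\boldsymbol X\wedge(1-t)$, and
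$$\operatorname{Cov}[R_{1-t}(\boldsymbol X),R_t(\boldsymbol X)]=-2t(1-2t)<0.$$

Finally, the systematic design integrates $f(x)=\cos2\pi x$ without error, while both the stratified estimator and the left side of (2.6) have positive variance. So monotonicity cannot be dropped from (2.5), and regularity cannot replace (2.3) in Theorem 2.8.
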